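# Feedback Conceals Hidden Structure: Equivalence of Coherent Latent I/O Structures with Real-Valued Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what real-valued time series can reveal about a dynamic network with hidden processes when its mechanisms are arbitrary measurable functions and its links have unrestricted memory. We answer this for *coherent* networks, a class that includes every network with reciprocal links, whichever of its processes are hidden. For data from a regular stationary Markov law, the best expected log-likelihood of a coherent network agrees with that of a much coarser *block projection*, up to a constant independent of the record length. The projection retains only the groups of confounded processes and the delays with which outside signals reach them. We then show that two coherent networks explain the same regular laws exactly when their projections agree on three configurations of at most four measurements. This can be checked in polynomial time, and contemporaneous links are allowed, even on feedback loops. In particular, a reciprocal chain with every second process hidden explains every regular law.**

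***Index Terms*—Cause effect analysis, graphical models, hidden variables, network theory (graphs), observational equivalence, systems modeling**

NOMENCLATURE

- $[T]=\{0,\dots,T-1\}$.
- $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$.
- $\Lambda_T$: the law of $T$ time steps of independent uniform measurements.
- $\mathrm{KL}$, $\mathrm{TV}$: relative entropy and total variation distance.

## I. INTRODUCTION

Few networks are measured at every node. A modeler therefore needs to know which features of a proposed structure the available data could contradict. Costanzo and Yağan [1] describe networks by their input/output (I/O) structure, which separates lagged from contemporaneous links, and show how to learn it when every process is measured. They leave open the problem of finding a latent projection for I/O structures with hidden processes.

Conditional independence alone cannot settle this problem, because hidden variables also impose other equality constraints and inequality constraints. We instead compare structures by the best likelihood they can attain, which accounts for all constraints at once. The mechanisms are nonparametric, as in [1]. We assume that every process depends on its own past and that every contemporaneous link is also a lagged link.

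Our first result is that feedback can erase nearly all evidence of the hidden wiring. Call a maximal group of observed processes connected by hidden common causes a *district*. Suppose the members of a district can reach one another along links within it. They can then use the noise in their own outputs to agree on a common secret and to relay their inputs, while the record shows no sign of either. The district behaves as though a single hidden process drove all of it. Theorem 1 proves this for the larger class of coherent structures and for regular laws (Definitions 4 and 6).

Our second result identifies what is left. Theorem 2 gives a necessary and sufficient graphical condition for two coherent structures to explain the same regular laws. If it holds, their best log-likelihoods differ by a bounded amount. If it fails, some regular law separates them at a rate linear in the record length. We do not classify structures that are not coherent.

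Section II reviews block graphs, and Section III discusses earlier work. Section IV defines the model and its projection. Sections V and VI prove the two theorems. Section VII gives consequences, and Section VIII concludes.

## II. BACKGROUND ON BLOCK GRAPHS

### A. Definitions and Basic Facts

**Definition 1.** *A* **block graph** *$\mathcal B$ consists of a set of nodes, a partition of the nodes into* **blocks**, *and an acyclic set of arrows, each joining nodes in different blocks. We write $a\sim b$ if $a$ and $b$ share a block. Two nodes are* **adjacent** *if they share a block or are joined by an arrow. The graph induced on a set $S$ is $\mathcal B[S]$.*

*For finite $\mathcal B$, the model $M(\mathcal B)$ is the set of laws of $[0,1]$-valued variables satisfying*

$$X_a=g_a\big(U_{D(a)},X_{\mathrm{pa}(a)}\big).\tag{1}$$

*Here $D(a)$ is the block of $a$, the* **sources** *$U_D$ are independent with values in standard Borel spaces, and the $g_a$ are measurable.*

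Reveal the variables in a topological order. Each $X_a$ is a function of its own source and of values already revealed, so revealing it updates the conditional law of that source alone. The sources therefore remain conditionally independent. This gives a form of the factorization in [2].

**Fact 1.** *Given an initial segment of the order, the conditional law of the remaining nodes belongs to the model of the graph they induce. The conditional law $q_a$ of $X_a$ given its predecessors can be chosen to depend only on the earlier nodes of $D(a)$, their parents, and the parents of $a$. This kernel is unchanged if the mechanisms of other blocks are replaced.*

**Fact 2.** *On a fixed finite alphabet, a law in $M(\mathcal B)$ has the form $\prod_D Q_D(x)$, where $Q_D(x)$ is the probability that the equations of block $D$ hold at $x$. These laws form a compact set in which the strictly positive laws are dense.*

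Compactness holds because a source can be replaced by a distribution on finitely many response functions. For density, let each node output a uniform letter with small probability.

### B. Transformations That Preserve the Model

The following is a version of the face splitting rule of Evans [3].

**Lemma 1.** *Let a block $D$ of a finite block graph be partitioned into $D_1$ and $D_2$, with $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$ for all $a\in D_1$ and $b\in D_2$. Make $D_1$ and $D_2$ separate blocks and add every arrow from $D_1$ to $D_2$. The result is a block graph, and no induced model $M(\mathcal B[S])$ changes.*

*Proof.* A path from $b\in D_2$ to $a\in D_1$ would pass through a parent of $a$. That node is also a parent of $b$, which gives a cycle. So there is no such path, and the new graph is acyclic.

The old graph can simulate the new one, since each node of $D_2$ can recompute $X_{D_1}$ from a common source.

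Conversely, order $D_1$ before $D_2$. The conditional law of $U_D$ just before the first node of $D_2$ depends only on $X_{D_1}$ and $X_{\mathrm{pa}(D_1)}$. Every node of $D_2$ sees these values in the new graph. These nodes can therefore use their own source to make a common draw from that law, and use the draw in place of $U_D$.

The hypothesis is inherited by induced graphs, which completes the proof. □

An arrow $x\to x'$ is *covered* if $\mathrm{pa}(x')=\mathrm{pa}(x)\cup\{x\}$. Reversing a covered arrow between two singleton blocks preserves the model, since both orientations arise by splitting the block $\{x,x'\}$.

**Fact 3 (Chickering [4]).** *If two finite DAGs have the same skeleton and the same v-structures, one can be transformed into the other by reversals of covered arrows. Each reversal is applied to an arrow on which the two DAGs disagree.*

## III. LIMITATIONS OF EXISTING RESULTS

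For fully observed DAGs, skeletons and v-structures determine equivalence [5]. For partially observed processes, Mogensen and Hansen [6] and Kempf, Kilbertus and Manten [7] characterize Markov equivalence under two separation criteria. Gerhardus [8] characterizes the ancestral graphs of time series. These results concern independence statements, and do not say whether some other feature of the data could separate two structures.

For static models with finite alphabets, Evans [9] identifies all equality constraints, but inequalities remain. Ansanelli, Wolfe and Spekkens [10] classify the full models for three observed variables, and partially for four.

The closest precedents for Theorem 1 are also static. Gunsilius [11] shows that instrument validity cannot be tested when the treatment is continuous. Evans [12] uses sums of hidden variables to make certain pairs of variables equal while all other variables look independent. Our Lemma 2 uses the same kind of sum, which goes back to Chaum [13]. Key agreement by public discussion is studied in [14], and hiding information in low-order digits appears in [15]. Our contribution is to combine these devices to reproduce the entire model of a much richer dynamic network, and to classify the models that result.

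## IV. THE LATENT MODEL AND ITS BLOCK PROJECTION

### A. Latent I/O Structures

**Definition 2.** *A* **latent I/O structure** *$G=(\mathcal G^C,\mathcal G^I,V)$ consists of a directed graph $\mathcal G^C$ and a DAG $\mathcal G^I$ on $p$ processes, and a set $V$ of observed processes. We assume that $\mathcal G^C$ contains all self-loops and all arrows of $\mathcal G^I$. A* **system** *on $G$ with horizon $T$ satisfies*

$$X_j[t]=f_{j,t}\big(X_{\rho^C(j)}[0:t-1],\,X_{\rho^I(j)}[t],\,W_j[t]\big),\qquad t\in[T].\tag{2}$$

*Here $\rho^C$ and $\rho^I$ denote parents in the two graphs, the $W_j[t]$ are independent uniform variables, and the $f_{j,t}$ are measurable. Hidden processes are real-valued, and observed processes take values in $[0,1]$. The set of laws of the observed record is $M_T(G)$.*

The mechanisms in [1] act on histories of growing length, so they too may depend on $t$. When we compare structures, they have the same $V$ but may have different hidden processes.

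**Definition 3.** *Give an arrow weight $0$ if it lies in $\mathcal G^I$, and weight $1$ otherwise. For distinct $i,j\in V$, the* **delay** *$d_{ij}$ is the least weight of a directed path from $i$ to $j$ with hidden interior. There is a* **link** *from $i$ to $j$ if $d_{ij}<\infty$.*

*A* **face** *is a single observed process, or a subset of $V$ whose members can all be reached from one hidden process by paths with hidden interior. The* **districts** *are the connected components of the graph on $V$ whose edges are the two-element faces.*

Substituting the hidden equations shows that $X_j[t]$ is a function of the following: its own past, the values $X_i[0:t-d_{ij}]$, its own noise, and the noises of the hidden processes that reach it by paths with hidden interior.

Conversely, a real number can encode a finite tuple, so hidden processes can forward everything they see. Then $j$ can read $X_i[0:t-d_{ij}]$ at time $t$. From time $p$ on, the members of any face of size at least two can also read a common hidden noise.

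**Definition 4.** *Suppose that $S\subseteq V$ is connected by the two-element faces it contains, and that every member of $S$ reaches $v\in S$ by links within $S$. An* **extension step** *takes a face $F$ that meets $S$ and declares $F\cup\{v\}$ and its subsets to be faces. The structure is* **coherent** *if some sequence of extension steps makes every district a face.*

**Remark 1.** A district that is strongly connected by its own links becomes a face: take $S$ to be the district and add its members one at a time. Hence the following structures are coherent, whatever their contemporaneous links.

- *Reciprocal networks*, in which every arrow of $\mathcal G^C$ has a reverse arrow, with any choice of hidden processes. Two members of a face are then linked in both directions.
- Networks whose observed processes are all linked to one another, with arbitrary hidden processes.
- Networks in which every district is already a face. These include all fully observed networks.

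### B. The Block Projection

**Definition 5.** *For $k$ and $j$ in different districts, let $\delta_{kj}$ be the least total delay of a path of links from $k$ to $j$ whose other vertices all lie in the district of $j$. Put $\delta_{kj}=\infty$ if there is no such path.*

*The* **block projection** *$\widehat G$ is the block graph on $V\times\mathbb Z$ with one block $D\times\mathbb Z$ for each district $D$. It has an arrow $(k,s)\to(j,t)$ whenever $k$ and $j$ lie in different districts and $t-s\ge\delta_{kj}$. We put $M_T(\widehat G)=M(\widehat G[V\times[T]])$.*

The projection is acyclic because paths of weight zero lie in $\mathcal G^I$. It records neither the hidden processes nor the links inside a district, except through $\delta$.

**Definition 6.** *A stationary law $\nu$ on $([0,1]^V)^{\mathbb Z}$ is* **regular** *if it is Markov of some finite order $r$, and the density of $r+1$ consecutive time steps is bounded away from zero and is a uniform limit of dyadic step functions. With $\nu_T$ the law of $T$ steps, the* **regret** *of $G$ is*

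$$\Delta_T(G,\nu)=\inf_{\mu\in M_T(G)}\mathrm{KL}(\nu_T\,\|\,\mu),\tag{3}$$

*and likewise for $\widehat G$. We say that $G$* **explains** *$\nu$ if $\Delta_T(G,\nu)=o(T)$.*

Every positive continuous density meets the two conditions on the density. The regret is the least expected log-likelihood that one loses by assuming the structure $G$.

## V. COLLAPSE TO THE BLOCK PROJECTION

**Theorem 1.** *Every latent I/O structure satisfies $M_T(G)\subseteq M_T(\widehat G)$. If $G$ is coherent, there is an integer $L$, depending only on $G$, such that the following hold.*

1. *For every $T$ and every $\mu\in M_T(\widehat G)$ with a density, $\Lambda_L\otimes\mu$ is a total variation limit of laws in $M_{L+T}(G)$.*
2. *For every regular $\nu$ there is a constant $C$ such that, for all $T$,*

$$0\le\Delta_T(G,\nu)-\Delta_T(\widehat G,\nu)\le C.\tag{4}$$

The construction has two phases. In the first $L$ steps, each district agrees on a secret. It then uses that secret to imitate a system on $\widehat G$.

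### A. Agreement on a Secret

A *key* is a uniform variable on $\mathbb T$. One key can be split into countably many independent keys.

**Lemma 2.** *If $G$ is coherent, it has a system whose first $L$ observed steps have law $\Lambda_L$. From then on, the members of each district of size at least two can all compute a common key. These keys are independent of one another and of the first $L$ observed steps.*

*Proof.* Unless otherwise stated, observed processes output fresh uniform values. After $p$ steps, splitting the hidden noises gives each face in a district of size at least two its own supply of keys. We maintain the following invariant: all unused keys and all outputs so far are independent and uniform.

Consider an extension step with data $S,v,F$, where $v\notin F$. Choose $i\in F\cap S$ and an unused key $Z$ of $F$. Choose a spanning tree of $S$ made of two-element faces, and an unused key for each of its edges. One endpoint of each edge adds that key, and the other subtracts it. Let $s_w$ be the resulting sum at $w$.

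Then $\sum_{w\in S}s_w=0$. Removing leaves in turn shows that $(s_w)_{w\ne v}$ is an automorphic image of the edge keys. These sums are therefore independent and uniform.

Next choose a tree of links in $S$ directed toward $v$. Each $w\ne v$ waits for the messages of its predecessors in this tree, and then outputs

$$m_w=s_w+Z\,\mathbf 1\{w=i\}+\sum_{w'\text{ a predecessor of }w}m_{w'}.\tag{5}$$

Process $v$ adds $s_v$ to the messages of its predecessors and obtains $Z$.

For fixed $Z$, the map $(s_w)_{w\neq v}\mapsto(m_w)_{w\neq v}$ is a triangular bijection that preserves the uniform law. So the messages are uniform and independent of one another, of $Z$, of the other unused keys, and of earlier outputs. Discard the edge keys, and split $Z$ into supplies for $F\cup\{v\}$ and its subsets. The invariant is preserved.

Finitely many extension steps, each of bounded duration, make every district a face. Since links show the whole past of their inputs, a process can recompute its keys at any later time. □

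### B. Imitation of a Block System

Suppose for the moment that an observed process may output a pair of numbers.

**Lemma 3.** *Let $G$ be coherent and $\mu\in M_T(\widehat G)$. After the phase in Lemma 2, a system on $G$ can output pairs $(X_a,m_a)$ for $T$ steps, with law $\mu\otimes\Lambda_T$, independently of the first phase.*

*Proof.* Fix mechanisms (1) for $\mu$, shifted to begin at time $L$. A district $D$ of size at least two splits its key into the source $U_D$ and an independent pad for each of its measurements.

At time $t$, a member $i$ encodes as a point of $\mathbb T$ all the values $X_k[s]$, $k\notin D$, that it knows. It adds the pad for $(i,t)$ and outputs the result as $m_i[t]$. Any member that receives this message can remove the pad.

By induction along paths of links in $D$, each $j\in D$ knows $X_k[s]$ at time $t$ for all $L\le s\le t-\delta_{kj}$. This includes paths of delay zero, since $\mathcal G^I$ is acyclic. Process $j$ can therefore evaluate (1).

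A singleton district sees its own past and all its earlier inputs. It samples $X_a$ from the kernel $q_a$ of Fact 1, and takes $m_a$ to be fresh noise.

Thus $X$ has law $\mu$. The encoded values are functions of $X$, which is independent of the pads. So the $m_a$ are uniform, mutually independent, and independent of $X$. □

### C. Proof of Theorem 1

*The inclusion.* Let $U_D$ collect the noises of the members of $D$ and of the hidden processes that reach them by paths with hidden interior. These collections are disjoint. For $i,j\in D$ and $k\notin D$, we have $\delta_{kj}\le d_{kj}$ and $\delta_{kj}\le\delta_{ki}+d_{ij}$. By induction in topological order, $X_j[t]$ is a function of $U_D$ and the values $X_k[0:t-\delta_{kj}]$, $k\notin D$. This proves the inclusion and the lower bound in (4).

*From pairs to numbers.* Let $\psi_n(x,m)$ keep the first $n$ binary digits of $x$, and interleave the remaining digits of $x$ with those of $m$. This map sends Lebesgue measure on the square to Lebesgue measure on the interval. The pair can be recovered almost surely when $m$ is uniform. In Lemma 3, let each process output $\psi_n(X_a,m_a)$, and let each recipient decode it.

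For a law $\mu$, write $\mu^{(n)}$ for the image of $\mu\otimes\Lambda_T$ under this encoding. We have shown that

$$\mu\in M_T(\widehat G)\implies\Lambda_L\otimes\mu^{(n)}\in M_{L+T}(G).\tag{6}$$

If $\mu$ has density $h$, then $\mu^{(n)}$ has density $h\circ\pi_n$, where $\pi_n$ decodes the first component of each pair. The map $\pi_n$ preserves Lebesgue measure and the first $n$ digits of every coordinate.

*Part 1.* Composition with $\pi_n$ is an isometry of $L^1$ that fixes dyadic step functions of level at most $n$. Hence $h\circ\pi_n\to h$ in $L^1$.

*Part 2.* Fix $T$ and $\mu\in M_T(\widehat G)$ with $\mathrm{KL}(\nu_T\|\mu)<\infty$. By regularity,

$$\eta_n=\sup\big|\log(d\nu_T/d\nu_T^{(n)})\big|\longrightarrow0.$$

Put $\varphi_n=\log(d\nu_T^{(n)}/d\mu^{(n)})$. The encoding is invertible, so the law of $\varphi_n$ under $\nu_T^{(n)}$ equals that of $\log(d\nu_T/d\mu)$ under $\nu_T$. Consequently,

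$$\mathrm{KL}(\nu_T\|\mu^{(n)})\le\eta_n+\mathrm{KL}(\nu_T\|\mu)+(e^{\eta_n}-1)\,\mathbb E_{\nu_T}\Big|\log\frac{d\nu_T}{d\mu}\Big|.$$

The right side tends to $\mathrm{KL}(\nu_T\|\mu)$.

Under $\nu$, the conditional density of $L$ steps given the next $T$ steps depends on at most $r$ of the latter. It is therefore bounded by some $e^{C}$ that does not depend on $T$. With (6), this gives

$$\Delta_{L+T}(G,\nu)\le\Delta_T(\widehat G,\nu)+C\le\Delta_{L+T}(\widehat G,\nu)+C.$$

The last inequality follows by marginalizing the final $L$ steps. Enlarging $C$ covers the horizons up to $L$. □

## VI. EQUIVALENCE OF COHERENT STRUCTURES

Contemporaneous links allow different projections to have the same model. The following definition captures what they must have in common.

**Definition 7.** *The* **pattern** *of a block graph consists of:*

- *its adjacent pairs;*
- *its* **open colliders**, *the triples $(x,m,x')$ in which $x$ and $x'$ are adjacent to $m$ but not to each other, and $m$ is a parent of neither;*
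- *its* **crossings**, *the quadruples $(c,a,b,y)$ with $a\sim b$, $c\to a$, $c\not\to b$, $y\to b$ and $y\not\to a$.*

In a crossing, $c$ is adjacent to $b$ only if $b\to c$, and $y$ is adjacent to $a$ only if $a\to y$. These two arrows together would form a cycle. So at least one of the two pairs is nonadjacent.

**Theorem 2.** *For coherent $G$ and $H$ with the same observed processes, the following are equivalent.*

1. *$\widehat G$ and $\widehat H$ have the same pattern.*
2. *$\Delta_T(G,\nu)-\Delta_T(H,\nu)$ is bounded in $T$ for every regular $\nu$.*
3. *$G$ and $H$ explain the same regular laws.*

*If the patterns differ, there is a regular law for which one structure has bounded regret and the other has regret growing linearly in $T$. Condition 1 can be checked in polynomial time.*

### A. Finite Block Graphs

**Lemma 4.** *Let $\mathcal B$ and $\mathcal B'$ have the same nodes. Suppose that, for every set $S$ of at most four nodes, $M(\mathcal B[S])$ and $M(\mathcal B'[S])$ contain the same laws on a four-letter alphabet. Then the two graphs have the same pattern.*

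*Proof.* Two nodes can equal the same fair bit exactly when they are adjacent.

Next, let $x$ and $x'$ be nonadjacent neighbors of $m$. If the triple is an open collider, then $x$ and $x'$ are independent in its induced model. Otherwise all three nodes can equal the same fair bit. So the open colliders agree.

Let $(c,a,b,y)$ be a crossing of $\mathcal B$, and restrict both graphs to these four nodes. We use node names for their variables.

Suppose first that $c,b$ are nonadjacent and $y,a$ are nonadjacent. Then $(c,a,b)$ and $(y,b,a)$ are open colliders in both graphs. In $\mathcal B'$ this forces $a\sim b$. The two nonadjacencies then force $c\to a$ and $y\to b$, so the crossing is present.

By symmetry, the remaining case has $y\to b\to c\to a$ and $a\sim b$ in $\mathcal B$, with $y$ and $a$ nonadjacent. Let $u$ and $v$ be independent and uniform on $\mathbb Z_3$, with $v$ drawn from the source of $a$ and $b$. Then $\mathcal B$ generates both of the following laws:

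$$y=b=c=a=u,\tag{7}$$

$$y=u,\qquad b=c=u+v,\qquad a=v.\tag{8}$$

In (7), $y$ and $a$ are dependent. In (8), they are dependent given $c$.

In $\mathcal B'$, the open collider $(y,b,a)$ shows that $b$ is a parent of neither $y$ nor $a$. Suppose that $b\not\to c$ as well. Then $b$ has no children, so every marginal law of $(y,c,a)$ lies in the model induced on those three nodes. That model implies $y\perp\!\!\!\perp a$ if $c$ is a parent of neither, and $y\perp\!\!\!\perp a\mid c$ otherwise. This contradicts (7) or (8). Hence $b\to c$ in $\mathcal B'$.

If $c$ were a parent of neither $y$ nor $a$, these two nodes would have no parents and would be independent. This contradicts (7), so two cases remain.

*Case $c\to a$ in $\mathcal B'$.* Acyclicity forces $a\sim b$, and then $y\to b$. So $(c,a,b,y)$ is a crossing of $\mathcal B'$.

*Case $c\to y$ in $\mathcal B'$.* In the same way, $y\sim b$ and $a\to b$ in $\mathcal B'$. Since $c$ and $y$ are adjacent, $\mathcal B$ has $y\to c$ or $y\sim c$. In either event $c$ can use the value of $y$. Thus $\mathcal B$ generates

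$$y=u,\quad b=y+v,\quad c=2y-b=u-v,\quad a=c+2v=u+v.\tag{9}$$

Here $a=b$, the variables $a$ and $c$ are independent and uniform, and $y=2(a+c)$.

In $\mathcal B'$, let $U$ be the source of the block $\{y,b\}$. The node $a$ has no parents, and the parents of $c$ lie in $\{a,b\}$. If $a=b$ almost surely, then $(a,c)$ is a function of the other sources, and so is independent of $U$. Since $y$ is a function of $(U,c)$, we get $y\perp\!\!\!\perp a\mid c$. This contradicts (9), so this case cannot occur.

Exchanging the two graphs completes the proof. □

**Lemma 5.** *Finite block graphs with the same nodes and the same pattern have the same model.*

*Proof.*

1) *Reduction.* Call two nodes of a block *crossed* if neither parent set contains the other. Equivalently, they are the middle nodes of a crossing.

Suppose the crossed pairs do not connect some block. Let $D_1$ be the connected component of a node with the fewest parents, and let $b$ be a node of the block outside $D_1$. The parent set of $b$ is comparable with that of every node of $D_1$, and contains that of the chosen node.

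If $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$ and $a,a'\in D_1$ are crossed, then $\mathrm{pa}(b)\subseteq\mathrm{pa}(a')$ is impossible. So $\mathrm{pa}(a')\subseteq\mathrm{pa}(b)$. By connectivity, Lemma 1 splits off $D_1$. By Lemma 4, this does not change the pattern.

We may therefore assume that crossed pairs connect every block of both graphs $\mathcal B$ and $\mathcal B'$. The two graphs then have the same blocks. Call a node *grouped* if its block is not a singleton.

2) *Grouped nodes have the same parents in both graphs.* Let $z\to a$ in $\mathcal B$, with $a$ grouped, and choose a crossing $(c,a,b,y)$. If $z\not\to b$ in $\mathcal B$, then $(z,a,b,y)$ is a crossing, so $z\to a$ in $\mathcal B'$.

Otherwise $z$ is a parent of both $a$ and $b$ in $\mathcal B$. Suppose that $z\not\to a$ in $\mathcal B'$, so that $a\to z$ there. Then also $b\to z$ in $\mathcal B'$, since otherwise $(c,a,b,z)$ would be a crossing of $\mathcal B'$ alone.

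By symmetry, assume that $c$ and $b$ are nonadjacent. If $c$ and $z$ are nonadjacent, then $(c,a,z)$ is an open collider of $\mathcal B$ alone. If they are adjacent, then $(c,z,b)$ is an open collider of $\mathcal B'$ alone, because $c\to a\to z$ there. Both alternatives are impossible. The same argument applies with the graphs exchanged.

It follows that every arrow with a grouped endpoint is common to the two graphs.

3) *The remaining arrows.* Delete the arrows into grouped nodes and forget the blocks. This leaves two DAGs with the same skeleton. Consider a v-structure $x\to s\leftarrow x'$ in the first.

If $x$ and $x'$ are nonadjacent in $\mathcal B$, it is an open collider, so it occurs in the second DAG. Otherwise either both nodes are grouped or, after relabeling, $x\to x'$ with $x'$ grouped. In the first case, both arrows into $s$ are common. In the second, $x\to x'\to s$ holds in $\mathcal B'$, which forces $x\to s$.

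By symmetry, the two DAGs have the same v-structures. Fact 3 transforms one into the other by covered reversals between singleton blocks. Singletons have kept all their parents, so these arrows are also covered in the full block graphs. Each reversal therefore preserves the model. □

### B. From Four Measurements to a Stationary Law

Let $S=\{e_1,\dots,e_n\}\subset V\times\mathbb Z$ have earliest time $0$ and latest time $\ell$. Let $P$ be a strictly positive law on $\{0,1,2,3\}^S$. Write $e+t$ for $e$ shifted by $t$ time steps.

Define $\nu_P$ through base-4 digits. For each $t$, take the $k$th digit of $X_{e_k+t}$ for $k=1,\dots,n$. These $n$ digits have joint law $P$, independently for different $t$. All other digits are independent and uniform. No digit is used twice, and $\nu_P$ is regular of order $\ell$.

**Lemma 6.** *For any block projection $\widehat H$, the regret $\Delta_T(\widehat H,\nu_P)$ is bounded if $P\in M(\widehat H[S])$. Otherwise it grows linearly in $T$.*

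*Proof.* In the first case, run an independent copy of a system for $P$ on each shift of $S$ contained in the record. Make all other digits uniform. Only the at most $2\ell$ shifts that cross a boundary contribute to the divergence.

For the second case, divide time into windows of $\ell+1$ steps, each containing one shift of $S$. By Fact 1, under any $\mu\in M_T(\widehat H)$, the conditional law of a window given its past lies in $M_{\ell+1}(\widehat H)$.

Under $\nu_P$, this conditional law is one of finitely many laws $\lambda$. Each has a density bounded above and away from zero. Each is the product of $P$, on $n$ designated digits, with a law on the other digits.

We show that no such $\lambda$ is a total variation limit of laws in $M_{\ell+1}(\widehat H)$. The chain rule and Pinsker's inequality then give a linear lower bound on the regret. The uniform law gives a linear upper bound.

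Suppose that a sequence of laws $\mu$ in this model tends to $\lambda$. Fix a topological order of the window. Let $q_a$ be the kernels of $\mu$ from Fact 1, and let $\lambda_a$ be the successive conditional laws of $\lambda$. The triangle inequality gives

$$\mathbb E_\lambda\,\mathrm{TV}(q_a,\lambda_a)\le2\,\mathrm{TV}(\mu,\lambda)\longrightarrow0.\tag{10}$$

For a block $D$, define $\mu^D$ by drawing the nodes of $D$ from $q_a$ and every other node uniformly. Define $\lambda^D$ in the same way from $\lambda_a$. The density of $\lambda^D$ is at most a constant times that of $\lambda$. Replacing the kernels one at a time and using (10) gives $\mathrm{TV}(\mu^D,\lambda^D)\to0$.

By Fact 1, $\mu^D$ is the law obtained by feeding independent uniform inputs to the mechanisms of $D$. We convert these mechanisms into finite-alphabet mechanisms for $D\cap S$, as follows.

- Insert each letter received from $S$ as the designated digit of the corresponding input.
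- Fill in all other input digits with uniform digits adjoined to the source of $D$.
- Output the designated digit of the result.

These mechanisms respect $\widehat H[S]$. Let $Q_D$ be their factor in Fact 2.

Under $\mu^D$, the designated digits have law $4^{-|S\setminus D|}Q_D(x)$. Since $\lambda$ is a product, under $\lambda^D$ they have law $4^{-|S\setminus D|}\prod_{a\in D\cap S}P(x_a\mid x_{<a})$, where $x_{<a}$ denotes the earlier letters in $S$. Therefore $\prod_DQ_D\to P$. Compactness gives $P\in M(\widehat H[S])$, a contradiction. □

### C. Proof of Theorem 2

If the patterns agree, Lemma 5 gives $M_T(\widehat G)=M_T(\widehat H)$ for all $T$. Theorem 1 then gives condition 2, which implies condition 3.

If the patterns differ, Lemma 4 gives a set $S$ of at most four measurements and a four-letter law that lies in exactly one of the two induced models. By Fact 2, this law can be replaced by a strictly positive law $P$ with the same property. Lemma 6 and Theorem 1 show that one structure has bounded regret for $\nu_P$ and the other has linear regret. So condition 3 fails.

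Finally, let $p$ bound the number of processes in both structures. The districts and the delays $\delta$ are found by reachability and shortest path computations, and every finite $\delta_{kj}$ is less than $p$. In a set of at most four measurements, a gap longer than $p$ between consecutive times can be shortened to $p$ without changing either induced graph. It therefore suffices to compare the patterns on $3p+1$ time steps. □

## VII. CONSEQUENCES

### A. What Can Be Identified

**Corollary 2.1.** *Two coherent structures without contemporaneous links explain the same regular laws if and only if they have the same districts and the same delays $\delta$.*

*Proof.* Simultaneous measurements are adjacent exactly when they share a district. The remaining adjacencies determine $\delta$. □

**Corollary 2.2.** *A coherent structure explains every regular law if and only if $\delta_{ij}+\delta_{ji}\le1$ for all $i$ and $j$ in different districts. Its regret is then bounded for every regular law.*

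*Proof.* The condition says that all measurements are adjacent. There are then no open colliders or crossings, so the pattern is that of a single block. A single block generates every law, and it is the projection of the coherent structure in which one hidden process drives all of $V$. Now apply Theorems 1 and 2. □

The next corollary gives a case in which conditional independence tests, of the kind used in [1], lose nothing.

**Corollary 2.3.** *Let $G$ be coherent, and suppose that $\widehat G$ has no crossing. For each $T$, splitting blocks turns $\widehat G[V\times[T]]$ into a DAG. In a topological order of this DAG, every regular $\nu$ satisfies*

$$\Delta_T(G,\nu)=\sum_a I_\nu\big(X_a;X_{<a}\mid X_{\mathrm{pa}(a)}\big)+O(1).\tag{11}$$

*In particular, this holds if each district receives links from at most one outside process.*

*Proof.* Step 1 of Lemma 5 reduces all blocks to singletons. The sum in (11) is the least divergence from $\nu_T$ to a law that factors according to the resulting DAG, so Theorem 1 applies. With at most one outside process, the parent sets within each block are nested, and there is no crossing. □

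### B. Examples

Consider the strictly causal reciprocal chain$$1\rightleftarrows h\rightleftarrows2\rightleftarrows h'\rightleftarrows3,$$

with $h$ and $h'$ hidden. It has one district, so it explains every regular law. The same is true of such a chain of any length. No regular law can refute this sparse structure.

Now add an observed input $k\to1$. The projection has $\delta_{k1}=1$, $\delta_{k2}=3$ and $\delta_{k3}=5$. Adding a hidden cause of all three chain processes changes nothing. Neither does adding a route from $k$ to $3$ through new hidden processes with delay five. A direct lagged arrow $k\to3$ lowers $\delta_{k3}$, and so changes the regular laws that can be explained.

Coherence cannot be dropped from Theorem 1. In the structure $1\leftarrow h\to2\leftarrow h'\to3$, the processes $1$ and $3$ are independent, although the projection is a single block.

## VIII. CONCLUSION

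For coherent networks with measurable mechanisms and links of unrestricted memory, the block projection answers the question raised in [1]. It determines the best attainable likelihood for every regular law up to a constant. Its pattern determines exactly which coherent structures such laws can separate, including structures with contemporaneous links on feedback loops.

The imitating mechanisms that we construct are discontinuous, so smoothness or linearity may allow more to be learned. Any method that recovers more than the pattern in this class must rest on some such additional assumption. The classification of structures that are not coherent remains open, as does the estimation of the pattern from finite samples.
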